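# Relative Error Thresholds for Inexact Randomized Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how inaccurately the steps of sketch-and-project methods, such as randomized block Kaczmarz, may be computed. Consider a consistent linear system with $n$ unknowns, sketches with at most $d$ columns, and an expected projection matrix whose eigenvalues are at least $\lambda>0$. The system is accessed only through steps that carry a worst-case error of relative size $q$ in mean square.

For $q<\sqrt\lambda$ the basic method converges linearly. For $q\le\sqrt\lambda/13$ an accelerated method keeps the accelerated rate up to a constant. The level $\sqrt\lambda$ is sharp: for fixed $q>\sqrt\lambda$ and $d=\lceil\lambda n\rceil$, every method needs exponentially many steps in $n$ if each step uses a fresh, unobserved sketch.

For $C\sqrt\lambda\le q\le10^{-3}$, with $C$ an absolute constant, we find the complexity up to polynomial factors. It is $\exp\Theta(\min\{nq,\ dq^2/\lambda,\ ndq^4/\lambda\})$ with fresh sketches. It is $\exp\Theta(dq^2)$ if sketches may be reused and $\lambda\le d/(4n)$. In particular, errors of size $\min\{1/n,10^{-3}\}$ can be tolerated for every $\lambda$, at a cost polynomial in $n$ and $1/\lambda$.

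**Keywords** Inexact methods · Oracle complexity · Linear systems · Randomized block Kaczmarz · Sketch-and-project · Acceleration · Lower bounds

## 1 Introduction

Each iteration of a randomized block method solves a subproblem, and on large problems the resulting step is often truncated, rounded or compressed. Loizou and Richtárik [15] analyzed such inexact methods and gave sufficient conditions for linear convergence. Their conditions are generous when the error has an orthogonality property, and very restrictive when it does not.

This leaves open how much inexactness can be tolerated at all, and whether a better algorithm could tolerate more. We answer both questions for errors that are bounded relative to the step.

### 1.1 The Setting

**Sketch and project.** Let $Ax=b$ be a consistent system with a unique solution $x_*\in\mathbb R^n$. Let $S\sim\mathcal D$ be a random matrix with at most $d\le n$ columns, and put
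$$P=A^\top S(S^\top AA^\top S)^\dagger S^\top A,\qquad W=\mathbb E[P].$$
The matrix $P$ is an orthogonal projector. The sketch-and-project method [11, 17] moves from $x$ to the nearest solution of $S^\top Ax=S^\top b$, so it subtracts the *step* $P(x-x_*)$. This step is also the gradient of $f_S(x)=\frac12\|P(x-x_*)\|^2$.

We assume throughout that
$$W\succeq\lambda I,\qquad\lambda>0.$$
Taking traces gives $\lambda\le d/n$. The substitution $x\mapsto B^{1/2}x$ reduces the general $B$-norm framework of [11, 15] to this one. Block coordinate descent is therefore covered, with errors measured in its own norm.

**Inexact steps.** Suppose the step is computed with relative error $q$. By [15, Theorem 3(iii)], any $q<1$ is admissible if the error is orthogonal to the exact next iterate minus $x_*$. This holds when only the sketched dual system is solved inexactly. It generally fails for rounding and sparsification. For errors of arbitrary direction, [15, Theorem 2] covers only $q$ of order $\lambda$.

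### 1.2 Contributions

We treat inexact steps as an oracle and bound the number of calls from both sides. The lower bounds hold for all randomized methods, with unlimited memory and computation. The central quantity is
$$E=\min\Big\{nq,\ \frac{dq^2}{\lambda},\ \frac{ndq^4}{\lambda}\Big\}.\tag{1}$$

Section 2 defines the error model and two kinds of access, with *fresh* and with *reusable* sketches.

Section 3 shows that the basic method converges for every $q<\sqrt\lambda$, and that acceleration survives up to a constant fraction of this level. The combination of inexactness and acceleration was suggested as future work in [15].

Section 4 contains the main result. With fresh sketches, $\sqrt\lambda$ is exactly the dimension-free threshold. For $C\sqrt\lambda\le q\le10^{-3}$, the complexity is $e^{\Theta(E)}$ up to polynomial factors.

Section 5 allows repeated calls on one sketch, as in iterative refinement. The exponent then becomes $dq^2$, in the range given in Table 1. So refinement repairs small blocks, but no procedure efficiently repairs large ones.

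| Access | Conditions | Result | Theorem |
|---|---|---|---|
| fresh | $q<\sqrt\lambda$ | rate $1-(\sqrt\lambda-q)^2$ | 1 |
| fresh | $q\le\sqrt\lambda/13$ | rate $1-\frac1{16}\sqrt{\lambda/\nu}$ | 2 |
| fresh | $q>\sqrt\lambda$, $\lambda=d/n$ | at least $ce^{cn(q-\sqrt\lambda)^2}-1$ calls | 3 |
| fresh | $q\ge C\sqrt\lambda$ | at least $ce^{cE}-1$ calls | 4 |
| fresh | $q\le10^{-3}$ | at most $\mathrm{poly}\cdot e^{CE}$ calls | 8 |
| reusable | $q\le1/4$ | at most $\mathrm{poly}\cdot e^{Cdq^2}$ calls | 9 |
| reusable | $q\ge6\sqrt\lambda$, $\lambda\le d/(4n)$, $n\ge2$ | at least $\frac13e^{dq^2/16}-1$ calls | 10 |

*Table 1: Summary of the results. The acceleration parameter $\nu$ is defined in (3).*

### 1.3 Notation

Norms are Euclidean or spectral, and $\|x\|_M^2=x^\top Mx$. For a subspace $V$, we write $\Pi_V$ for the orthogonal projector and $x_V=\Pi_Vx$. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

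The letters $c,C$ denote positive absolute constants that may change from line to line. The target accuracy is $\eta\in(0,1/2]$, and "poly" is a fixed polynomial in $n$, $1/\lambda$ and $\log(1/\eta)$.

## 2 Inexact Update Rules

### 2.1 The Error and the Oracle

A *call* at a point $x$ with a sketch $S$ returns the *reply* $g=P(x-x_*)+\epsilon$.

**Assumption 1.** For some $0\le q<1$, every call satisfies
$$\mathbb E\big[\|\epsilon\|^2\mid\text{past},x,S\big]\le q^2\|P(x-x_*)\|^2=2q^2f_S(x).\tag{2}$$

This is Assumption 1c of [15], imposed on the step before it is multiplied by a stepsize. It is in force throughout. The errors may be biased and may depend on the instance. We call them *surely bounded* if $\|\epsilon\|\le q\|P(x-x_*)\|$ always holds.

A method knows $n,d,\lambda,q$ and a starting point $x_0$. It learns about the system only from replies, which it processes in exact arithmetic. There are two kinds of access.

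- **Fresh sketches.** Each call uses a new independent $S\sim\mathcal D$, which the method does not see.
- **Reusable sketches.** A call may instead ask for the sketch of any earlier call.

Let $T_{\rm fresh}(\eta)$ and $T_{\rm reuse}(\eta)$ be the least number of calls with which some method outputs $\hat x$ such that
$$\mathbb P\big(\|\hat x-x_*\|\le\eta\|x_0-x_*\|\big)\ge2/3.$$
The guarantee must hold for all systems, distributions and errors with the given $n,d,\lambda,q$.

### 2.2 The Basic and the Accelerated Method

**Algorithm 1 (iBasic [15]).** For $k=0,1,\dots$, obtain a reply $g_k$ at $x_k$ with a fresh sketch and set $x_{k+1}=x_k-\omega g_k$.

Acceleration uses a number $\nu\in[1,1/\lambda]$ such that
$$\mathbb E[PW^{-1}P]\preceq\nu W.\tag{3}$$
The choice $\nu=1/\lambda$ is always valid. With exact steps, the accelerated rate is $1-\sqrt{\lambda/\nu}$ [10, 21]. We use the same scheme with shorter steps.

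**Algorithm 2 (accelerated iBasic).** Set $\omega=1/8$, $\tau=\omega\sqrt{\lambda/\nu}$ and $z_0=x_0$. For $k=0,1,\dots$:

1. Set $y_k=(x_k+\tau z_k)/(1+\tau)$ and obtain a reply $g_k$ at $y_k$ with a fresh sketch.
2. Set $x_{k+1}=y_k-\omega g_k$.
3. Set $z_{k+1}=(1-\tau)z_k+\tau y_k-(\tau/\lambda)g_k$.

### 2.3 A Special Case: Sparsified Kaczmarz

Let $n=2$ and $\lambda<1/2$, and sample uniformly from the two rows $(\sqrt{1-\lambda},\pm\sqrt\lambda)$. Then $W=\operatorname{diag}(1-\lambda,\lambda)$. Keeping only the larger coordinate of each step causes a relative error of exactly $\sqrt\lambda$.

A method whose iterates stay in $x_0$ plus the span of the replies never changes the second coordinate. Thus no choice of stepsizes or momentum works at $q=\sqrt\lambda$. The methods of Sections 4 and 5 leave this span.

### 2.4 Other Related Work

Inexact accelerated sketch-and-project is analyzed in [8, 9]. There a linearly convergent inner solver makes the error polynomially small, and the largest admissible error is not the issue. Rounding errors and iterative refinement for Kaczmarz methods are studied in [7].

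Errors relative to the *full* gradient are treated in [14], and lower bounds for them are given in [22]. In that model gradient descent converges linearly on smooth strongly convex functions for every $q<1$, so no exponential barrier arises. Here the error is relative to a stochastic gradient, which can be much longer than its mean.

Convergence for $q<\sqrt\lambda$ with small stepsizes can also be deduced from the theory of biased SGD [1]. Examples like that of Section 2.3 are known for compressed gradient methods [4, 13]. The remedy used there, error feedback, needs the uncompressed step and is unavailable in our model.

Section 4 is closest to optimization with erroneous function values. Belloni et al. [3] tolerate value errors of order $1/n$ times the target accuracy, and the term $nq$ in our upper bound is the analogue of their result. Lower bounds for value oracles appear in [18, 19]. Like those papers, and following [16], we hide a random direction. Our oracle returns a random vector, so its whole distribution has to be concealed.

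Our upper bound uses random search with a learned metric, as in [20], and the trace–determinant potential of [6]. The level $d^{-1/2}$ in Section 5 parallels the initialization condition of the noisy power method [12].

## 3 Convergence Results Below the Threshold

**Theorem 1.** *Let $q<\sqrt\lambda$, $\alpha=\arcsin\sqrt\lambda$ and $\beta=\arcsin q$. Algorithm 1 with $\omega=1-\tan\beta\cot\alpha$ satisfies*
$$\mathbb E\|x_k-x_*\|^2\le\cos^{2k}(\alpha-\beta)\,\|x_0-x_*\|^2\le\big(1-(\sqrt\lambda-q)^2\big)^k\|x_0-x_*\|^2.$$

*Proof.* See Appendix B.1.

**Theorem 2.** *Let $q\le\sqrt\lambda/13$, and let $\nu\in[1,1/\lambda]$ satisfy (3). Algorithm 2 satisfies*
$$\mathbb E\|x_k-x_*\|^2\le\frac4{\sqrt{\lambda\nu}}\Big(1-\frac1{16}\sqrt{\frac\lambda\nu}\Big)^k\|x_0-x_*\|^2.$$

*Proof.* See Appendix B.2.

**Remark 1.** By Section 2.3, the range of $q$ in Theorem 2 is optimal for this method up to the factor 13. The proof splits the trajectory into a part driven by the bias and a part driven by unbiased noise. The two parts are measured in different norms.

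## 4 Fresh Sketches Above the Threshold

### 4.1 Lower Bounds

**Theorem 3.** *Let $\lambda=d/n$ and $\sqrt\lambda<q<1$. Even for surely bounded errors,*
$$T_{\rm fresh}(1/2)+1\ge c\exp\big(cn(q-\sqrt\lambda)^2\big).$$

*Proof.* See Appendix B.3.

Fix $\lambda$ and $q$, take $d=\lceil\lambda n\rceil$, and let $n$ grow. Theorems 1 and 3 show that the complexity is bounded if $q<\sqrt\lambda$ and exponential in $n$ if $q>\sqrt\lambda$. The next theorem covers all block sizes and all values of $\lambda$.

**Theorem 4.** *Let $1\le d\le n$, $0<\lambda\le d/n$ and $C\sqrt\lambda\le q<1$. Then*
$$T_{\rm fresh}(1/2)+1\ge ce^{cE}.$$
*For surely bounded errors, the same holds with $E$ replaced by $E'=\min\{nq,\ dq^2/\lambda,\ q^2\sqrt{nd/\lambda}\}$.*

*Proof.* See Appendix B.4.

The hard instances use Gaussian sketches. The errors make the replies look like exact steps for an *inconsistent* system that carries no information about $x_*$.

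**Remark 2.** The bound also applies to block Kaczmarz on very tall systems when the method is told which block was drawn. Stack $m$ independent sketched copies of the hard system and sample a block uniformly.

By Chebyshev's inequality in the Frobenius norm, the new $W$ is at least $\lambda I/2$ except with probability $4d/(m\lambda^2)$. Except with probability $T^2/m$, no block repeats during $T$ calls, and the indices then carry no information. Both probabilities vanish as $m\to\infty$.

### 4.2 A Matching Method

Above the threshold, the average reply need not point towards $x_*$. The *lengths* of the replies are still informative. In Lemmas 5–7 we assume $\sqrt\lambda/2\le q\le10^{-3}$ and put $\theta=200q$.

**Lemma 5.** *Let $0<p<1/2$. Given a point $x$, or a vector $u\ne0$, one can use $O(\lambda^{-1}q^{-2}\log(1/p))$ calls to compute an estimate $N(x)$ of $\|x-x_*\|_W$, or $N'(u)$ of $\|u\|_W$. Its relative error is at most $7q$ with probability at least $1-p$.*

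**Algorithm 3 (random search).** The input is an invertible matrix $L$. Start at $x=x_0$ and repeat:

1. Compute $N(x)$, and stop if it is zero.
2. Draw $\xi\sim\mathcal N(0,I)$ and set $u=L\xi\cdot N(x)/N'(L\xi)$.
3. If $N(x+u)^2-N(x-u)^2\ge2\theta N(x)^2$, replace $x$ by $x-\theta u/8$.

The cost is governed by
$$\kappa(L)=\operatorname{tr}(H)/\lambda_{\min}(H),\qquad H=L^\top WL.$$

**Lemma 6.** *Given a bound $\kappa\ge\kappa(L)$, Algorithm 3 reaches accuracy $\eta$ within $\mathrm{poly}\cdot e^{Cq^2\kappa}$ calls, with probability at least $0.9$.*

**Lemma 7.** *With probability at least $0.85$, one can find $L$ such that*

1. *$\kappa(L)\le d/\lambda$, using no calls; or*
2. *$\kappa(L)\le Cndq^2/\lambda$, using $\mathrm{poly}$ calls; or*
3. *$\kappa(L)\le2n$, using $\mathrm{poly}\cdot e^{Cnq}$ calls,*

*whichever option is chosen in advance.*

The three lemmas are proved in Appendix B.5. The three options account for the three terms of (1).

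**Theorem 8.** *If $q\le10^{-3}$, then $T_{\rm fresh}(\eta)\le\mathrm{poly}\cdot e^{CE}$.*

*Proof.* If $q\le\sqrt\lambda/2$, use Theorem 1 and Markov's inequality. Otherwise, combine Lemma 6 with one option of Lemma 7. The resulting exponents are $O(dq^2/\lambda)$, $O(ndq^4/\lambda)$ and $O(nq)$. Choose the smallest. ∎

## 5 Reusable Sketches

Repeating an inexact projection leads to a solution of the sketched system, but generally not to the nearest one. The remaining tangential error can be removed at the following cost.

**Theorem 9.** *Let $q\le1/4$ and $0<q'<1$. From $O(ne^{Cdq^2}\log^2(2n/q'))$ calls with one sketch, one can compute a reply that satisfies (2) with $q'$ in place of $q$. Consequently, $T_{\rm reuse}(\eta)\le\mathrm{poly}\cdot e^{Cdq^2}$.*

*Proof.* See Appendix B.6.

**Theorem 10.** *Let $n\ge2$, $\lambda\le d/(4n)$ and $6\sqrt\lambda\le q<1$. Then*
$$T_{\rm reuse}(1/2)+1\ge\tfrac13e^{dq^2/16}.$$
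*This holds even if there are finitely many sketches, the method chooses one by its index at each call, and the errors are deterministic.*

*Proof.* See Appendix B.7.

**Corollary 11.** *Define*
$$q_{\rm fresh}=\max\Big\{\sqrt\lambda,\ \Big(\frac\lambda{nd}\Big)^{1/4},\ \frac1n\Big\},\qquad q_{\rm reuse}=\max\Big\{\sqrt\lambda,\ \frac1{\sqrt d}\Big\}.$$
*Let $q_*$ and $T$ refer to either kind of access.*

1. *If $q\le\min\{q_*/2,10^{-3}\}$, then $T(\eta)\le\mathrm{poly}$.*
2. *If $q=tq_*<1$ with $t\ge C$, then $T(1/2)+1\ge ce^{ct}$, even for surely bounded errors. For reusable sketches we assume $\lambda\le d/(4n)$ here.*

*Proof.* In the first case, either $q\le\sqrt\lambda/2$ or the exponent $E$, respectively $dq^2$, is at most 1. Apply Theorem 1, 8 or 9. In the second case, $E'\ge t$, respectively $dq^2\ge t$. Apply Theorem 4 or 10. ∎

## 6 Conclusion

Relative errors below $\sqrt\lambda/13$ change the basic and accelerated rates only by constant factors. Above a constant multiple of $\sqrt\lambda$, in the ranges of Table 1, the cost is exponential in $E$ for fresh sketches and in $dq^2$ for reusable ones. For large blocks, some structure in the error, such as the orthogonality used in [15], is therefore needed to go beyond this level efficiently.

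The lower bounds concern worst-case errors. Errors from a known mechanism may be easier to handle. The methods of Sections 4 and 5 settle the exponents, but we have not optimized their polynomial factors or tested them numerically.

Two questions remain open. One is the exponent in the window $\sqrt\lambda\le q\le C\sqrt\lambda$. The other is the gap between $E'$ and $E$ for surely bounded errors.

## A Technical Preliminaries

We use three standard facts, each for $t\ge0$.

- **(F1)** Let $v$ be uniform on the unit sphere of $\mathbb R^D$. Then $\mathbb P(|\langle x,v\rangle|>t\|x\|)\le2e^{-Dt^2/2}$ for fixed $x$ [2]. A 1-Lipschitz function of $v$ exceeds its mean by $t$ with probability at most $2e^{-cDt^2}$ [23].
- **(F2)** Let $G$ be a standard Gaussian $D\times d$ matrix. Then $\mathbb P(\|G\|>\sqrt D+\sqrt d+t)\le e^{-t^2/2}$. If $D\ge d$, also $\mathbb P(\sigma_{\min}(G)<\sqrt D-\sqrt d-t)\le e^{-t^2/2}$ [5].
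- **(F3)** If $Z\sim\mathcal N(0,1)$, then $\mathbb P(t\le Z\le t+1)\ge ce^{-t^2}$.

Fix a subspace $V$ of dimension $D$ and a number $\delta\le1/2$. For a unit vector $v\in V$, call a point $x$ *blind* if $|\langle x,v\rangle|\le\delta\|x_V\|$.

**Lemma 12.** *Consider instances indexed by unit vectors $v\in V$, with $x_0=0$ and $x_*=v$. Suppose that at each blind point the conditional law of the reply is within total variation distance $p$ of a reference law. The reference law may depend on the call but not on $v$. Then, for uniformly random $v$, a method making $T$ calls achieves $\|\hat x-v\|\le1/2$ with probability at most*
$$Tp+2(T+1)e^{-D\delta^2/2}.$$

*Proof.* Run the method with replies drawn from the reference laws. This run is independent of $v$. By (F1), its $T$ query points and its output are all blind except with probability $2(T+1)e^{-D\delta^2/2}$.

Couple the true run to this one, call by call. At each blind point the two runs separate with probability at most $p$. Finally, a blind output satisfies
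$$\|\hat x-v\|^2\ge\|\hat x_V\|^2-2\delta\|\hat x_V\|+1\ge1-\delta^2>1/4.\qquad∎$$

In all our lower bounds, the oracle replies exactly at points that are not blind.

For $Y$ of full column rank, let $\Gamma(Y,z)=Y(Y^\top Y)^{-1}z$ be the least norm solution of $Y^\top g=z$. The next lemma is a form of a classical perturbation bound [24].

**Lemma 13.** *Let $Y$ and $Y'=Y+\Delta$ have full column rank. Put $g=\Gamma(Y,z)=Yw$ and $g'=\Gamma(Y',z)$. Then*
$$\|g'-g\|\le\frac{\|\Delta^\top g\|}{\sigma_{\min}(Y')}+\|\Delta w\|,\qquad\|w\|\le\frac{\|g\|}{\sigma_{\min}(Y)}.$$

*Proof.* Let $\Pi$ project onto the range of $Y'$. Since $Y'^\top(g'-g)=-\Delta^\top g$, the first term bounds $\|\Pi(g'-g)\|$. Moreover, $(I-\Pi)(g'-g)=(I-\Pi)\Delta w$. The bound on $w$ follows from $g=Yw$. ∎

## B Proofs of Main Results

### B.1 Proof of Theorem 1

Condition on the past. Let $e=x_k-x_*\ne0$ and $s=\|e\|_W^2/\|e\|^2\in[\lambda,1]$. Minkowski's inequality and (2) give
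$$\|e-\omega Pe-\omega\epsilon\|_{L^2}\le h(s)\|e\|,\qquad h(s)=\sqrt{1-\omega(2-\omega)s}+\omega q\sqrt s.$$
Our stepsize lies in $(0,1]$, and
$$h(\lambda)=\frac{\cos\alpha}{\cos\beta}+\sin\alpha\sin\beta-\frac{\cos\alpha\sin^2\beta}{\cos\beta}=\cos(\alpha-\beta)<1=h(0).$$
Since $h$ is concave, $h(s)\le h(\lambda)$ for $s\ge\lambda$. Squaring and iterating proves the first inequality. The second follows from $\sin(\alpha-\beta)\ge\sin\alpha-\sin\beta$. ∎

### B.2 Proof of Theorem 2

Translate so that $x_*=0$. We drop the index $k$ and mark the next iterate by $+$.

**One step with an arbitrary vector $g$.** For $M\in\{I,W^{-1}\}$ define
$$\Phi_M=\|x\|_{MW}^2+\lambda\|z\|_M^2.$$
Let $w=(1-\tau)z+\tau y$, so that $\tau w=y-(1-\tau)x$. Then
$$-2\tau\langle Wy,w\rangle_M\le(1-\tau)\|x\|^2_{MW}-(1+\tau)\|y\|^2_{MW}.$$
By convexity and $\lambda M\preceq MW$,
$$\lambda\|w\|_M^2\le(1-\tau)\lambda\|z\|_M^2+\tau\|y\|^2_{MW}.$$
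Expand $\Phi_M^+$ and use these two inequalities with $\tau^2/\lambda=\omega^2/\nu$. This gives
$$\Phi_M^+\le(1-\tau)\Phi_M-2\omega\langle g,y\rangle_{MW}+\omega^2\|g\|^2_{MW}+\frac{\omega^2}\nu\|g\|_M^2-2\tau\langle g-Wy,w\rangle_M.\tag{4}$$

**Splitting the trajectory.** Expectations below are conditional on the past. Let $\bar\epsilon=\mathbb E[\epsilon]$. Define $(x',y',z')$ by the recursion of Algorithm 2, started at zero and driven by $g'=Wy'+\bar\epsilon$.

The differences $(x'',y'',z'')=(x,y,z)-(x',y',z')$ obey the same recursion, driven by
$$g''=Py''+(P-W)y'+(\epsilon-\bar\epsilon),\qquad\mathbb Eg''=Wy''.$$
Both triples are determined by the past. Put $Y'=\|y'\|_W^2$, $Y''=\|y''\|_W^2$ and $\vartheta=q^2/\lambda\le1/169$. By (2),
$$\|\bar\epsilon\|^2\le\mathbb E\|\epsilon\|^2\le2\vartheta\lambda(Y'+Y'').\tag{5}$$

**The unbiased part.** Let $\Phi''=\Phi_{W^{-1}}(x'',z'')$. By (3) and (5), both $\mathbb E\|g''\|^2$ and $\nu^{-1}\mathbb E\|g''\|^2_{W^{-1}}$ are at most $3(1+2\vartheta)(Y'+Y'')$. Since $6\omega(1+2\vartheta)\le1$, inequality (4) yields
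$$\mathbb E\Phi''^+\le(1-\tau)\Phi''-\tfrac18Y''+\tfrac18Y'.\tag{6}$$

**The biased part.** Let $\Phi'=\Phi_I(x',z')$. Since $W\preceq I$, the three terms of (4) that contain $\omega$ sum to at most
$$\omega\big(\|g'\|^2-2\langle g',Wy'\rangle\big)\le\omega\|\bar\epsilon\|^2\le(\tau/\lambda)\|\bar\epsilon\|^2.$$
The last step uses $\lambda\nu\le1$.

The vector $w'$ is a convex combination of $x'$ and $z'$, so $\lambda\|w'\|^2\le\Phi'$. Hence the last term of (4) is at most $\frac\tau4\Phi'+\frac{4\tau}\lambda\|\bar\epsilon\|^2$. Also $\|y'\|_W\le\|x'\|_W+\sqrt\lambda\|z'\|$, so $Y'\le2\Phi'$. Together with (5), this gives
$$\Phi'^+\le(1-\tfrac\tau2)\Phi'-\tfrac\tau8Y'+10\tau\vartheta(Y'+Y'').\tag{7}$$

**Combining the parts.** Let $\Psi=\Phi''+\frac2\tau\Phi'$. From (6) and (7),
$$\mathbb E\Psi^+\le(1-\tfrac\tau2)\Psi-(\tfrac18-20\vartheta)(Y'+Y'')\le(1-\tfrac\tau2)\Psi.$$
Finally, $\Psi_0\le2\|x_0\|^2$ and $\|x\|^2\le2\Phi''+\frac2\lambda\Phi'\le2\Psi/\sqrt{\lambda\nu}$. ∎

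### B.3 Proof of Theorem 3

Take $A=I$, $b=v$ and a standard Gaussian $S\in\mathbb R^{n\times d}$. Then $W=\lambda I$. Let $V=\mathbb R^n$ and $\delta=(q-\sqrt\lambda)/7$.

Fix a blind point $x$, and put $e=x-v$ and $R=\sqrt{1+\|x\|^2}$. Then $|\|e\|^2-R^2|\le\delta R^2$. Hence $|R/\|e\|-1|\le2\delta$ and $1/\|e\|\le1+2\delta$.

By rotational invariance,
$$Pe=Be+\sqrt{B(1-B)}\,\|e\|u,\qquad B=\|Pe\|^2/\|e\|^2.$$
Here $u$ is uniform on the unit sphere of $e^\perp$ and independent of $B$, and the law of $B$ does not depend on $e$.

The oracle draws an independent $t$, distributed as one coordinate of a uniform unit vector of $\mathbb R^n$. Then $u'=te/\|e\|+\sqrt{1-t^2}\,u$ is uniform on the sphere and independent of $B$. So the law of
$$\tilde g=Bx+\sqrt{B(1-B)}\,Ru'$$
does not depend on $v$. Since $\|u'-u\|\le2|t|$,
$$\frac{\|\tilde g-Pe\|}{\|Pe\|}\le\frac{\sqrt B}{\|e\|}+\Big|\frac R{\|e\|}-1\Big|+\|u'-u\|\le\sqrt B+4\delta+2|t|.$$

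The oracle returns $\tilde g$ if $\sqrt B\le\sqrt\lambda+\delta$ and $|t|\le\delta$, and it returns $Pe$ otherwise. Its relative error is always at most $q$.

The variable $\sqrt B$ is distributed as a 1-Lipschitz function of a uniform unit vector, with mean at most $\sqrt\lambda$. By (F1), the second case has probability at most $4e^{-cn\delta^2}$. Apply Lemma 12. ∎

### B.4 Proof of Theorem 4

**Reductions.** For $\sqrt\lambda\le q\le10^{-3}$, we construct errors of level $Kq$, with $K\ge10^3$ an absolute constant, that force $ce^{cE}-1$ calls. Applying this with $q/K$ proves the theorem, because $E$ and $E'$ change by at most a factor $K^4$.

The claim is trivial when the exponent is bounded, so let $n\ge16$. We may replace $d$ by $\min\{d,\lfloor n/16\rfloor\}$. This keeps $\lambda\le d/n$ and changes the exponents by at most a factor 32.

Choose any $k$ with $q^2n\le k\le E$. The choice $k=E$ is allowed, because $\lambda\le\min\{d/n,q^2\}$. Put
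$$\delta^2=\frac kn,\qquad\ell=\frac{\lambda n}d,\qquad s=\frac{k\lambda}{dq^2}.$$
The bounds on $k$ give
$$\begin{gathered}\delta^2\le q,\qquad\ell\le s\le\min\{1,q^2n\},\qquad\delta\sqrt{\ell/s}=q,\\ s\delta^2\le\ell,\qquad\ell(d+k)\le2q^2n.\end{gathered}\tag{8}$$

**The instances.** Split $\mathbb R^n=U\oplus V$ into coordinate subspaces with $\dim V=\lfloor n/2\rfloor$. Embed $\mathbb R^n$ in $\mathbb R^{n+1}$, and let $u_0$ be the additional coordinate vector. Define maps from $\mathbb R^n$ to $\mathbb R^{n+1}$, and a right-hand side, by
$$A_0x=x_U+\sqrt s\,x_V,\qquad A_v=A_0-\sqrt s\,vv^\top+\sqrt\ell\,u_0v^\top,\qquad b=\sqrt\ell\,u_0.$$
The system $A_vx=b$ has the solution $v$. The singular values of $A_v$ are $1$, $\sqrt s$ and $\sqrt\ell$, and its range is $v^\perp\subset\mathbb R^{n+1}$.

Let $S\in\mathbb R^{(n+1)\times d}$ be standard Gaussian and $\bar S=(I-vv^\top)S$. Since $A_vA_v^\top\preceq I-vv^\top$,
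$$P\succeq A_v^\top\bar S(\bar S^\top\bar S)^{-1}\bar S^\top A_v,\qquad\text{so}\qquad W\succeq\frac dnA_v^\top A_v\succeq\lambda I.$$

The reference law at $x$ is the law of $\Gamma(A_0^\top G,G^\top r_0)$, where $G$ is standard Gaussian and $r_0=A_0x-b$. It does not depend on $v$.

**Aligning the residuals.** Fix a blind point $x$, and let $a=\langle x,v\rangle$ and $r=A_vx-b$. Write $r_0=x_U+h_0$ and $r=x_U+h$, where
$$h_0=\sqrt s\,x_V-\sqrt\ell\,u_0,\qquad h=h_0-\sqrt s\,av+\sqrt\ell\,au_0.$$
We have $\|h_0\|^2=s\|x_V\|^2+\ell$. By (8), $\|h-h_0\|\le\sqrt2\,\delta\|h_0\|$ and
$$\big|\|h\|^2-\|h_0\|^2\big|=\big|(s-\ell)a^2+2\ell a\big|\le\big(\delta^2+\delta\sqrt{\ell/s}\big)\|h_0\|^2\le2q\|h_0\|^2.$$

Let $R_1$ be the plane rotation that takes the direction of $h_0$ to that of $h$. It acts inside $V\oplus\mathbb Ru_0$, and $\|R_1-I\|\le3\delta$. Moreover,
$$\|R_1r_0-r\|=\big|\|h_0\|-\|h\|\big|\le2q\|r_0\|.$$
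So the plane rotation $R_2$ that takes the direction of $R_1r_0$ to that of $r$ has $\|R_2-I\|\le4q$.

With $R=R_2R_1$, we get $Rr_0=\rho r$ for a scalar $\rho$ with $|\rho-1|\le4q$. Both rotations act inside $F=\operatorname{span}\{u_0,v,x_U,x_V\}$.

**The coupling.** The oracle draws an independent $\xi\sim\mathcal N(0,I_d)$ and sets $G=\bar S+v\xi^\top$, which is standard Gaussian. Let $z=G^\top r$. Since $r\perp v$, also $z=S^\top r$. Define
$$Y_0=A_v^\top G,\qquad Y_1=A_0^\top\bar S,\qquad Y_2=A_0^\top G,\qquad Y_3=A_0^\top R^\top G,$$
and $g_j=\Gamma(Y_j,z)$.

Since $A_v^\top v=0$, the vector $g_0$ is the exact step. The rotation $R$ depends only on $x$ and $v$, so $R^\top G$ is standard Gaussian. Also $(R^\top G)^\top r_0=\rho z$. Hence $\tilde g=\rho g_3$ has exactly the reference law.

The oracle returns $\tilde g$ on the event
$$\mathcal G=\big\{\sigma_{\min}(\Pi_UG)\ge\sqrt n/4,\quad\|\Pi_FG\|\le4\sqrt{d+k}\big\},$$
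and it returns $g_0$ otherwise. By (F2), $\mathbb P(\mathcal G^c)\le e^{-n/50}+e^{-k/2}\le2e^{-k/50}$.

**The size of the error.** Work on $\mathcal G$. The rows of $Y_0,Y_1,Y_2$ indexed by $U$ are those of $G$. So each of these matrices has smallest singular value at least $\sqrt n/4$. We apply Lemma 13 three times.

*From $g_0$ to $g_1$.* By (8), $Y_0-Y_1=\sqrt\ell\,vu_0^\top G$ has norm at most $6q\sqrt n$. Hence $\|g_1-g_0\|\le48q\|g_0\|$.

*From $g_1$ to $g_2$.* Here $\Delta=\sqrt s\,v\xi^\top$. Write $g_1=Y_1w$. Since $Y_1^\top v=0$, we have $\Delta^\top g_1=0$. Therefore
$$\|g_2-g_1\|\le\sqrt s\,|\xi^\top w|\le4\sqrt{s/n}\,|\zeta|\,\|g_1\|,\qquad\zeta=\xi^\top w/\|w\|.$$
The vector $w$ is a function of $S$, so $\zeta$ is standard normal given $S$.

*From $g_2$ to $g_3$.* We have
$$Y_3-Y_2=A_0^\top(R_1^\top-I)\Pi_FG+A_0^\top R_1^\top(R_2^\top-I)\Pi_FG.$$
On $V\oplus\mathbb Ru_0$, the map $A_0^\top$ has norm $\sqrt s$. By (8) and $d+k\le2n$,
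$$\|Y_3-Y_2\|\le(3\sqrt s\,\delta+4q)\cdot4\sqrt{d+k}\le40q\sqrt n.$$
Thus $\sigma_{\min}(Y_3)\ge\sqrt n/8$ and $\|g_3-g_2\|\le480q\|g_2\|$.

Combining the three bounds with $|\rho-1|\le4q$ gives
$$\|\tilde g-g_0\|\le C\big(q+\sqrt{s/n}\,|\zeta|\big)\|g_0\|\qquad\text{on }\mathcal G.\tag{9}$$
Since $s\le q^2n$, the replies satisfy (2) at level $Kq$. By Lemma 12, the success probability is at most $4(T+1)e^{-k/50}$. Taking $k=E$ proves the first claim.

**Surely bounded errors.** Take $k=E'$, which we may assume is at least 1. Then $k\ge q^2n$ and $k\le k^2\le ndq^4/\lambda$, so this choice is allowed. It also gives $sk/n\le q^2$.

Add the condition $|\zeta|\le\sqrt k$ to $\mathcal G$. This increases $\mathbb P(\mathcal G^c)$ by at most $2e^{-k/2}$. Now (9) bounds the relative error by $2Cq$ in every case. ∎

### B.5 Proofs of Lemmas 5–7

*Proof of Lemma 5.* Let $e=x-x_*$ and $\sigma=\|e\|_W$. Make $M=\lceil10/(\lambda q^2)\rceil$ calls at $x$.

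The variables $\|P_je\|^2$ are independent, have mean $\sigma^2$ and lie in $[0,\sigma^2/\lambda]$. By Chebyshev's inequality, the square root of their average is within $q\sigma$ of $\sigma$ with probability at least $0.9$. By (2) and Markov's inequality, the root mean square of the errors is at most $4q\sigma$ with probability at least $15/16$.

So the root mean square of the replies is within $5q\sigma$ of $\sigma$ with probability at least $0.8$, given any past. Let $N(x)$ be the median of $O(\log(1/p))$ repetitions. By Azuma's inequality, it has relative error at most $5q$ with probability at least $1-p/2$.

For a vector $u$, set $R=1+2N(x_0)/(q\sqrt\lambda\|u\|)$ and $N'(u)=N(x_0+Ru)/R$. If both estimates are accurate, then $\|x_0-x_*\|_W\le qR\|u\|_W$. The relative error of $N'(u)$ is then at most $(1+5q)(1+q)-1\le7q$. ∎

Each procedure below uses a number of estimates that is bounded in advance. We choose $p$ so that all of them are accurate with probability at least $0.95$. This costs a factor logarithmic in their number.

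*Proof of Lemma 6.* Consider one trial with accurate estimates, and normalize $\|e\|_W=1$, where $e=x-x_*$. Then $0.9\le\|u\|_W\le1.1$. By polarization,
$$\Big|\frac{N(x+u)^2-N(x-u)^2}{4N(x)^2}-\langle u,e\rangle_W\Big|\le35q\le\frac\theta4.$$
An accepted trial therefore has $\langle u,e\rangle_W\ge\theta/4$, which gives
$$\|e-\theta u/8\|_W^2\le1-\theta^2/32.$$
Conversely, the trial is accepted whenever $u$ is *aligned*, meaning that $\langle u,e\rangle_W\ge\theta\|u\|_W$.

We next bound the probability of alignment. The Gaussian vector $W^{1/2}L\xi$ has a covariance with the same spectrum as $H$. With the unit vector $f=W^{1/2}e$, it is distributed as
$$\sqrt{\lambda_{\min}(H)}\,Zf+X.$$
Here $Z\sim\mathcal N(0,1)$, and $X$ is an independent centered Gaussian with $\mathbb E\|X\|^2\le\operatorname{tr}H$.

By symmetry and Markov's inequality, with probability at least $1/4$ we have $\langle X,f\rangle\ge0$ and $\|X\|^2\le2\operatorname{tr}H$. If also $Z\ge\theta\sqrt{8\kappa}$, the cosine with $f$ is at least $2\theta/(1+2\theta)\ge\theta$. By (F3), each draw is aligned with conditional probability at least $p_0=ce^{-8\theta^2\kappa}$.

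Since $\lambda I\preceq W\preceq I$, it suffices to accept $J=\lceil32\theta^{-2}\log(1/(\lambda\eta^2))\rceil$ trials. By Markov's inequality, $\lceil20J/p_0\rceil$ trials contain $J$ aligned draws with probability at least $0.95$. Since $1/q\le2/\sqrt\lambda$, the number of calls is as claimed. ∎

*Proof of Lemma 7.* **Option 1.** Take $L=I$ and use $\operatorname{tr}W\le d$.

**Option 2.** Set $R=1+2N(x_0)/q$, so that $\|x_0-x_*\|_W\le qR$. Make $M=\lceil80n^2/\lambda^2\rceil$ calls at the points $x_0+R\xi_j$, where the $\xi_j$ are independent random sign vectors. Define
$$\hat W=\frac1{MR^2}\sum_jg_jg_j^\top,\qquad\bar W=\frac1M\sum_j(P_j\xi_j)(P_j\xi_j)^\top.$$
We have $\mathbb E\bar W=W$ and $\mathbb E\|\bar W-W\|_F^2\le n^2/M$. So $W/2\preceq\bar W\preceq3W/2$ with probability at least $0.95$.

By (2),
$$\|g_j/R-P_j\xi_j\|_{L^2}\le q+q(\sqrt d+q)\le3q\sqrt d.$$
With probability at least $0.95$, the average squared norm of these differences is therefore at most $t=180q^2d$. In that case $\hat W\preceq2\bar W+2tI$ and $\bar W\preceq2\hat W+2tI$. Hence
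$$W/4\preceq\hat W+tI\preceq3(1+t/\lambda)W.$$
The matrix $L=(\hat W+tI)^{-1/2}$ has $\kappa(L)\le12n(1+t/\lambda)\le Cndq^2/\lambda$.

**Option 3.** Start with $L=I$, and write $\bar h=\operatorname{tr}(H)/n$. In each trial, draw a uniform unit vector $u$ and estimate $\varrho=u^\top Hu/\bar h$. To do so, apply $N'$ to $Lu$ and to the columns of $L$. The estimate is correct within a factor $1+35q\le1+\theta/4$.

If the estimate is at most $1-\theta/2$, accept the trial and set
$$L\leftarrow L(I+\beta uu^\top)^{1/2},\qquad\beta=\theta/4.$$
Acceptance implies $\varrho\le1-\beta$, and $\varrho\le1-\theta$ implies acceptance.

The potential $n\log\bar h-\log\det H$ is nonnegative and starts at no more than $n\log(1/\lambda)$. An accepted trial changes it by
$$n\log(1+\beta\varrho/n)-\log(1+\beta)\le-\beta^2/2.$$
So at most $J=2\beta^{-2}n\log(1/\lambda)$ trials are accepted.

Suppose that $\kappa(L)>2n$, which means $\lambda_{\min}(H)<\bar h/2$. Let $f$ be a unit eigenvector for this eigenvalue. Generate $u$ by normalizing a standard Gaussian $\xi=Zf+\chi w$, where $w$ is a uniform unit vector in $f^\perp$ and $Z,\chi,w$ are independent.

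By Markov's inequality, with probability at least $\theta/4$ we have both
$$w^\top Hw\le(1+\theta)\frac n{n-1}\bar h\qquad\text{and}\qquad\chi^2\le2(n-1).$$
Since $\theta\le1/4$, these imply
$$\xi^\top\big(H-(1-\theta)\bar hI\big)\xi\le\big(4\theta n+3-Z^2/4\big)\bar h.$$
By (F3), $\varrho\le1-\theta$ holds with probability at least $p_1=c\theta e^{-16\theta n}$.

Stop after $\lceil p_1^{-1}\log(20(J+1))\rceil$ consecutive rejections, or after more than $J$ acceptances. A union bound over the at most $J+1$ matrices visited shows that $\kappa(L)\le2n$ at the end, with probability at least $0.9$. ∎

### B.6 Proof of Theorem 9

Fix the sketch and the point $x$. Put $Q=I-P$, $e=x-x_*$ and $\sigma=\|Pe\|$. Let $J,M\ge1$ be integers and $\gamma=2^{-J}$.

**Repeated projection.** Let $\mathcal R(y)$ be the result of $J$ unit steps $y\leftarrow y-g$ with this sketch. Each step turns $P(y-x_*)$ into $-P\epsilon$ and subtracts $Q\epsilon$ from $Qy$. So, conditionally on the past,
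$$\begin{aligned}\|P(\mathcal R(y)-x_*)\|_{L^2}&\le\gamma\|P(y-x_*)\|,\\ \|Q(\mathcal R(y)-y)\|_{L^2}&\le2q\|P(y-x_*)\|.\end{aligned}\tag{10}$$

**The procedure.**

1. Make $J$ calls at $x$. Let $\hat\sigma$ be twice the largest norm of a reply, and set $R=1+\hat\sigma/\gamma$.
2. Set $h=h_0=x-\mathcal R(x)$.
3. Repeat $M$ times: draw $u\sim\mathcal N(0,I)$ and compute $z=(\mathcal R(x+Ru)-x)/R$. If $\|z\|\ge1$, replace $h$ by its projection onto $z^\perp$.
4. Return $h$.

This uses $(M+2)J$ calls. By (10), conditionally on step 1,
$$\|Ph_0-Pe\|_{L^2}\le\gamma\sigma,\qquad\|Qh_0\|_{L^2}\le\sigma/2,\qquad\|h_0\|_{L^2}\le2\sigma.$$

Each reply in step 1 is shorter than $\sigma/2$ with conditional probability at most $4q^2\le1/4$. Hence $\mathbb P(\hat\sigma<\sigma)\le\gamma^2$. Since $\|h\|\le\|h_0\|$, this event contributes at most $3\gamma\sigma$ to $\|h-Pe\|_{L^2}$.

Assume from now on that $\hat\sigma\ge\sigma$. In each round, (10) gives
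$$\|Pz\|_{L^2}\le3\gamma\sqrt d,\qquad Qz=Qu+a,\qquad\mathbb E[\|a\|^2\mid\text{past},u]\le4q^2(\|Pu\|+1)^2.$$

**An ideal sequence.** Define $\bar h$ like $h$, with the same test $\|z\|\ge1$, but project onto $(Qz)^\perp$. When the test passes, the two projectors differ in norm by $\|Pz\|/\|z\|\le\|Pz\|$. Hence, after $M$ rounds,
$$\|h-\bar h\|_{L^2}\le6M\gamma\sqrt d\,\sigma.$$
Moreover, $P\bar h=Ph_0$ throughout, and $\|Q\bar h\|$ never increases.

Consider one round with $Q\bar h\ne0$. Let $f=Q\bar h/\|Q\bar h\|$, and write $u=Zf+u'$ with $u'\perp f$. Put $t=1+12q\sqrt d$, and consider the following events.

- $\|u'\|\le2\sqrt n$ and $\|Pu'\|\le2\sqrt d$. This has probability at least $1/2$.
- $t\le Z\le t+1$. This is independent of the first event.
- $\|a\|\le12q\sqrt d$. Given the first two events, this has probability at least $3/4$.

By (F3), all three hold with probability at least $p_2=ce^{-Cdq^2}$. In that case $\langle Qz,f\rangle\ge1$ and $\|Qz\|\le10\sqrt n$. So the test passes, and $\|Q\bar h\|^2$ is multiplied by at most $1-1/(100n)$.

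Collecting the bounds,
$$\|h-Pe\|_{L^2}\le\Big[4\gamma+6M\gamma\sqrt d+\Big(1-\frac{p_2}{100n}\Big)^{M/2}\Big]\sigma.$$
The bracket is at most $q'$ for suitable $M=O(np_2^{-1}\log(2/q'))$ and $J=O(\log(Md/q'))$. This proves the first claim. For the second, take $q'=\sqrt\lambda/2$ and apply Theorem 1. ∎

### B.7 Proof of Theorem 10

Let $V$ be a coordinate subspace of dimension $D=\min\{d,n-1\}\ge d/2$, and let $u_0$ be one further coordinate vector. Put $F=V\oplus\mathbb Ru_0$, and choose $\phi\in(0,\pi/2)$ with $\sin\phi=\delta=q/2$. For a unit vector $v\in V$, let
$$w=v\cos\phi-u_0\sin\phi.$$
The system has the following blocks, each with at most $d$ equations.

- The equation $\langle x,u_0\rangle=0$, drawn with probability $1/4$.
- The $D$ equations stating that $x_F$ lies on the line $u_0\tan\phi+\mathbb Rw$, drawn with probability $1/4$.
- At most $2n/d$ blocks that set the remaining coordinates to zero. They share probability $1/2$ equally. If there are none, this probability goes to the first block.

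The solution is $v$. On $F^\perp$, the eigenvalues of $W$ are at least $d/(4n)\ge\lambda$. On $F$,
$$W\succeq\tfrac14(u_0u_0^\top+I-ww^\top)\succeq\tfrac14(1-\cos\phi)I\succeq\tfrac{q^2}{32}I\succeq\lambda I.$$

Only the second block depends on $v$, and the oracle answers the other blocks exactly. For the second block, let $y=x_F-u_0\tan\phi$. The exact step is $y-\langle y,w\rangle w$.

At a blind point the oracle returns $y$, which does not depend on $v$. At such a point,
$$|\langle y,w\rangle|\le\tfrac q2\big(\|y_V\|+|\langle y,u_0\rangle|\big)\le q\|y\|/\sqrt2.$$
So the relative error is at most $(q/\sqrt2)/\sqrt{1-q^2/2}\le q$. Lemma 12 with $p=0$ bounds the success probability by $2(T+1)e^{-dq^2/16}$. Requiring this to be at least $2/3$ gives the claim. ∎
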